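\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bo}{\bm{o}}
\newcommand{\bv}{\bm{v}}
\newcommand{\br}{\bm{r}}
\newcommand{\bc}{\bm{c}}
\newcommand{\one}{\bm{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LD}{\mathcal{L}_{\operatorname{DCG}}}
\newcommand{\LR}{\mathcal{L}_{\operatorname{RG}}}

\title{DCG-Consistency of Softmax Approximations\\ with a Single Descent Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ranking models are trained on surrogate losses and evaluated by metrics such as
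Discounted Cumulative Gain (\textbf{DCG}). The Ranking-Generalizable losses
\textbf{RG$^2$} and \textbf{RG$^\times$} of \citet{pu2025} are quadratic
approximations of the Softmax (\textbf{SM}) loss, and the main theorem of that
paper bounds the \textbf{DCG} regret by a constant times the square root of the
excess \textbf{RG$^2$} risk. The usual proofs of such bounds identify the
Bayes-optimal scores and express the excess risk as a distance from them. We give
a proof that needs neither step. We move the scores in the direction of a better
ranking, expand one square, and average. The same computation covers both losses,
allows any number of positive objects per context, and yields the optimal
constant. We also give an elementary generalization bound for scores in $[0,1]$.
\end{abstract}

\section{Introduction}

Retrieval and recommendation systems assign a score to each candidate object and
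present the objects in decreasing order of score. The quality of that order is a
piecewise constant function of the scores, so training uses a smooth surrogate.
The \textbf{SM} loss is a standard choice, but it is expensive when there are many
objects. \citet{pu2024,pu2025} therefore expand it to second order at zero and
obtain two quadratic losses, \textbf{RG$^2$} and \textbf{RG$^\times$}. Their
central guarantee, the last theorem in Section~4.2 of \citet{pu2025}, is that for
some constant $C$,
\begin{equation}\label{eq:target}
  \LD(\bo)-\LD^*\le
  C\bigl(\mathcal{L}_{\operatorname{RG^2}}(\bo)-\mathcal{L}_{\operatorname{RG^2}}^*\bigr)^{1/2}.
\end{equation}

Their proof treats the loss as a regression problem, which causes two
complications. \textit{First}, \textbf{RG$^2$} has to be rewritten as a weighted
least-squares loss whose weights and targets depend on the number of positives. A
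bound for ordinary least squares is then transferred to it through a change of
weights and targets. \textit{Second}, \textbf{RG$^\times$} has a singular Hessian,
so its minimizer is not unique. It receives a separate, qualitative argument based
on Bregman divergences.

Both complications come from trying to locate the minimizer. To bound an excess
risk from below, it is enough to exhibit \emph{one} score vector with a smaller
risk, and any better ranking supplies one: raise or lower the score of each object
in proportion to the discount it would gain or lose under that ranking.
Table~\ref{tab:steps} shows the effect on the proof.

\begin{table}[htbp]
\centering
\caption{Ingredients of a Square-Root DCG Regret Bound}
\label{tab:steps}
\begin{tabular}{lcc}
\toprule
\textbf{Ingredient} & \textbf{Regression/Bregman} & \textbf{Here}\\
\midrule
Rearrangement inequality & yes & yes\\
Formula for the Bayes-optimal scores & yes & no\\
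Excess risk written as a distance or divergence & yes & no\\
Cauchy--Schwarz or H\"older over objects & yes & no\\
Jensen, when there are several contexts & yes & no\\
Treatment of the flat direction of \textbf{RG$^\times$} & yes & no\\
Expansion along a line, with a chosen step size & no & yes\\
\bottomrule
\end{tabular}
\end{table}

This paper contributes the following:
\begin{itemize}[leftmargin=*]
\item We prove Eq.~\eqref{eq:target} for \textbf{RG$^2$} and \textbf{RG$^\times$}
together, directly from their definitions, by averaging one deterministic
inequality (Theorem~\ref{thm:main}).
\item We show that the constant produced by this proof cannot be improved
(Proposition~\ref{prop:sharp}).
\item As a secondary result, we bound the generalization error for scores in
$[0,1]$ by the expression of \citet{pu2025}, without pseudo-dimension or covering
numbers (Proposition~\ref{prop:gen}).
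\end{itemize}

Section~\ref{sec:related} reviews earlier proofs and the origin of the technique,
and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:theory} states the
results and contains the whole proof of the main theorem.
Section~\ref{sec:conclusion} concludes. The two supplementary propositions are
proved in the appendix.

\section{Related Works}\label{sec:related}

\subsection{Consistency}

Comparison inequalities between surrogate and target risks were developed for
classification by \citet{zhang2004} and \citet{bartlett2006}. For ranking, the
closest earlier result is that of \citet{cossock2006}, who bound the \textbf{DCG}
regret by the distance between the scores and the conditional mean of the gains.
Theirs is the simplest earlier argument we know, and it is the one adapted by
\citet{pu2025}. \citet{ravikumar2011} treat Normalized \textbf{DCG}
(\textbf{NDCG}) through Bregman divergences, and \citet{calauzenes2013} obtain
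regret bounds for order-preserving losses. As we recall, the constants in the
latter work involve the same differences of discounts as our $\kappa$ below, and
we claim no novelty for that quantity.

In structured prediction, \citet{osokin2017}, \citet{nowak2019} and
\citet{blondel2019} study calibration functions of quadratic and other smooth
surrogates. In particular, \citet{nowak2019} derive exact formulas from a Bregman
representation of the excess risk. \citet{wan2026} give a related square-root
bound for predict-then-optimize problems. Inequalities of this type are thus well
established, and our contribution is the proof.

The device we use is familiar from work on calibrated probabilities: if the
residual of a predictor correlates with a test function, then a step along that
function lowers the squared loss. It drives the multicalibration algorithm of
\citet{hebert2018} and appears explicitly in the proof of Theorem~2.4 of
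\citet{blasiok2023}. \citet{gopalan2023} use tests built from a predictor's own
decisions and from those of a competitor to control downstream loss. Our direction
is a difference of two discount vectors, which has the form of the structured
perceptron update \citep{collins2002}. We have not seen these ideas applied to the
\textbf{RG} losses.

\subsection{Surrogate Loss Functions for Ranking}

\citet{pu2024} introduced \textbf{RG$^2$} to explain the ranking performance of
weighted squared losses. \citet{pu2025} added \textbf{RG$^\times$}, which retains
the full Hessian of \textbf{SM} at zero. They also derive variants from Sampled
Softmax that weight positives and negatives differently; these lie outside their
consistency theorem and ours. The later comparison of Softmax-family losses by
\citet{pu2026} refers back to \citet{pu2025} for the consistency of \textbf{RG}.

\section{Preliminaries}\label{sec:prelim}

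This section defines the two risks in Eq.~\eqref{eq:target}. Norms are Euclidean
unless marked otherwise, logarithms are natural, and $\one$ is the all-ones vector.

\subsection{Ranking Framework}

Let $X$ be a set of $M$ contexts and $Y=\{1,\dots,N\}$ a set of $N\ge2$ objects.
An observation is a random pair $(x,\br)$, where $\br\in[0,\infty)^N$ lists the
gains of the objects. Its distribution is arbitrary, subject to
\[
  0<\mu:=\E\Bigl[\sum_{y}r_y\Bigr]<\infty .
\]
For binary gains, $\mu$ is the mean number of positives per context. In the
\emph{single-click} case exactly one object is positive, and $\mu=1$.

A scorer $\bo$ assigns a vector $\bo^{(x)}\in\R^N$ to each context. Sorting it in
decreasing order, with any fixed rule for ties, gives a permutation $\pi^{(x)}$,
where $\pi^{(x)}_y$ is the rank of $y$. Fix discounts $c_1\ge\dots\ge c_N\ge0$,
not all equal. The standard choice is $c_j=1/\log(1+j)$, and a top-$k$ cutoff sets
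$c_j=0$ for $j>k$. For a permutation $\pi$, write
$\bc_\pi=(c_{\pi_1},\dots,c_{\pi_N})$, and let
\[
  \kappa=\max_{\sigma,\pi}\|\bc_\sigma-\bc_\pi\|>0 .
\]

\begin{definition}[DCG risk]
$\LD(\bo)=-\E\ip{\br}{\bc_{\pi^{(x)}}}$, and $\LD^*$ is its minimum over all
scorers.
\end{definition}

The minimum exists because there are finitely many rankings. The only fact about
sorting that we need is the rearrangement inequality: if $\pi$ sorts
$\bm{u}\in\R^N$ in decreasing order, then
\begin{equation}\label{eq:sort}
  \ip{\bm{u}}{\bc_\sigma}\le\ip{\bm{u}}{\bc_\pi}
  \quad\text{for every permutation }\sigma .
\end{equation}
Indeed, with $c_{N+1}=0$ we have
$\ip{\bm{u}}{\bc_\sigma}=\sum_{k=1}^N(c_k-c_{k+1})\sum_{y:\sigma_y\le k}u_y$, and
$\sigma=\pi$ maximizes every inner sum.

\subsection{Ranking-Generalizable Losses}

\begin{definition}[RG risks]
For scores $\bm{u}\in\R^N$ and a positive object $y$, let
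\begin{equation}\label{eq:loss}
  \ell(\bm{u},y)=-u_y+\frac1{2N}\|\bm{u}+\one\|^2-\frac{\beta}{2N^2}\ip{\one}{\bm{u}}^2,
\end{equation}
where $\beta=0$ gives \textbf{RG$^2$} and $\beta=1$ gives \textbf{RG$^\times$}.
The risk is the mean loss per positive,
\[
  \LR(\bo)=\frac1\mu\,\E\Bigl[\sum_y r_y\,\ell(\bo^{(x)},y)\Bigr],
\]
and $\LR^*$ is its infimum over all scorers.
\end{definition}

This definition covers the forms in which \citet{pu2025} write the loss. The
single-click case is their population loss $\E_{(x,y)}[\ell(\bo^{(x)},y)]$.
Drawing a row of the interaction matrix uniformly gives their average over
observed pairs, and $M=1$ is their setting of a fixed context. Their squared form
differs only by a positive factor and a term free of the scores, which merely
rescales $C$: for binary $\br$ with $m\ge1$ positives,\footnote{The interaction
term is counted once per context, as in their definition of \textbf{RG$^\times$}
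and in their Bregman representation. Their displayed squared form places it inside
the sum over $y$, which we read as a misprint.}
\begin{equation}\label{eq:squared}
  m\sum_y\Bigl(u_y+1-r_y\frac Nm\Bigr)^2-\frac{\beta m}{N}\ip{\one}{\bm{u}}^2
  =2N\sum_y r_y\,\ell(\bm{u},y)+N^2-2Nm .
\end{equation}
Our proof does not use this identity. As in their consistency analysis, the risks
are functions of the scores and carry no parameter regularizer.

\section{Theoretical Results}\label{sec:theory}

We first prove the consistency theorem, and then turn to its constant and to
generalization.

\subsection{Consistency}

\begin{theorem}\label{thm:main}
For both \textbf{RG} losses, every distribution and every scorer $\bo$,
\begin{equation}\label{eq:main}
  \LD(\bo)-\LD^*\le\mu\kappa\sqrt{\frac2N}\,\bigl(\LR(\bo)-\LR^*\bigr)^{1/2}.
\end{equation}
In particular, both losses are Bayes-consistent: $\LR(\bo_n)\to\LR^*$ implies
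$\LD(\bo_n)\to\LD^*$.
\end{theorem}

\begin{proof}
Let $\Delta\ge0$ be the left side. In each context, let $\pi$ be the ranking given
by $\bo$, let $\sigma$ be the ranking given by a scorer attaining $\LD^*$, and put
$\bv=\bc_\sigma-\bc_\pi$. These depend only on $x$, which we omit from the
notation, and $\E\ip{\br}{\bv}=\Delta$.

We have $\ip{\one}{\bv}=0$, since both rankings use the same discounts, and
$\ip{\bo}{\bv}\le0$ by Eq.~\eqref{eq:sort}. Hence for all $y$ and all $t\ge0$,
expanding Eq.~\eqref{eq:loss} gives
\begin{equation}\label{eq:step}
  \ell(\bo,y)-\ell(\bo+t\bv,y)
  =tv_y-\frac tN\ip{\bo}{\bv}-\frac{t^2}{2N}\|\bv\|^2
  \ \ge\ tv_y-\frac{t^2\kappa^2}{2N}.
\end{equation}
Multiply by $r_y/\mu$, sum over $y$ and take expectations. Since
$\LR(\bo+t\bv)\ge\LR^*$,
\[
  \LR(\bo)-\LR^*\ \ge\ \frac{t\Delta}{\mu}-\frac{t^2\kappa^2}{2N}.
\]
At $t=N\Delta/(\mu\kappa^2)$ the right side equals $N\Delta^2/(2\mu^2\kappa^2)$,
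which is Eq.~\eqref{eq:main}.
\end{proof}

The case $\beta=0$ is Eq.~\eqref{eq:target}, with a constant that does not depend
on $\bo$. For binary gains $\mu\le N$, so the constant can also be taken
independent of the distribution.

\begin{remark}[Comparison with the regression proof]
The argument of \citet{cossock2006} is itself short, so it is worth saying exactly
what has been removed. Put $m=\sum_y r_y$. Even when applied directly to
\textbf{RG$^2$}, that argument conditions on $x$, finds the minimizer
$\bo^*=N\,\E[\br\mid x]/\E[m\mid x]-\one$, and establishes
$\LR(\bo)-\LR^*=\E[m\|\bo-\bo^*\|^2]/(2N\mu)$. It then combines
Eq.~\eqref{eq:sort} with Cauchy--Schwarz over objects and Jensen over contexts.
For \textbf{RG$^\times$} it must also project out the direction $\one$.

The two proofs are dual to each other, and the choice of $t$ above plays the role
of Cauchy--Schwarz. The saving comes from the fact that Eq.~\eqref{eq:step} holds
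for each observation separately. Nothing about the minimizer or the conditional
distribution of the gains is needed, and $\beta$ never appears because the step
preserves $\ip{\one}{\bo}$.
\end{remark}

\begin{remark}[Normalization]
The gains need not be binary. Replacing each nonzero $\br$ by
$\br/\max_\sigma\ip{\br}{\bc_\sigma}$ turns Theorem~\ref{thm:main} into an
\textbf{NDCG} bound for the correspondingly weighted loss. In the single-click case
the normalizer is the constant $c_1$. The risk $\LR$ is then unchanged, and the
\textbf{NDCG} bound holds with constant $\kappa\sqrt{2/N}/c_1$.
\end{remark}

\subsection{Optimality of the Constant}

The proof above loses nothing in the constant (details in
Appendix~\ref{app:sharp}).

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For both losses and every $\mu\in(0,N)$, there are a distribution with
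binary gains and a scorer for which the two sides of Eq.~\eqref{eq:main} are equal
and positive. For $\mu=1$ the distribution can be taken single-click.
\item $\kappa^2=\sum_{j=1}^N(c_j-c_{N+1-j})^2\le2\sum_{j=1}^N c_j^2$. For the
standard discounts, $\kappa\sqrt{2/N}=O(1/\log^2N)$.
\end{enumerate}
\end{proposition}

The auxiliary bounds of \citet{pu2025} have $(2\sum_jc_j^2)^{1/2}$ in place of
$\kappa$. For the standard discounts this is at least $\sqrt{2N}/\log(N+1)$, so it
exceeds $\kappa$ by a factor of order at least $\log N$.

\subsection{Generalization Analysis}

\citet{pu2025} combine Eq.~\eqref{eq:target} with a generalization bound for
rank-$K$ matrix factorization. They normalize the scores to $[0,1]$ and use
pseudo-dimension and covering numbers to obtain the error term
\begin{equation}\label{eq:T}
  \mathcal{T}=16\Bigl(\frac{(d+1)B^4e^{d+1}L^d}{n\delta}\Bigr)^{1/(d+2)},
  \qquad d=K(M+N)\log\frac{16eM}{K}.
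\end{equation}
Here $n$ is the sample size, $1-\delta$ is the confidence, $B$ bounds the
empirical risk, and their Lipschitz parameter satisfies $L>2N$.

Their displayed population risk is not the expectation of their displayed
empirical risk, so the result below concerns the following interpretation. Let
$(x_k,y_k)_{k=1}^n$ be i.i.d.\ positive pairs, as in their sampling model, and put
\[
  \mathcal{R}(\bo)=2N\,\E\bigl[\ell(\bo^{(x_1)},y_1)\bigr],\qquad
  \hat{\mathcal{R}}(\bo)=\frac{2N}{n}\sum_{k=1}^n\ell(\bo^{(x_k)},y_k).
\]
These are the risks on the scale of Eq.~\eqref{eq:squared}, without the term that
is free of the scores. Since $\hat{\mathcal{R}}(\bm 0)=N$, any bound $B$ over a
class containing the zero scorer satisfies $B\ge1$.

\begin{proposition}\label{prop:gen}
For both losses and $\delta\in(0,1)$, with probability at least $1-\delta$, every
$\bo\in[0,1]^{M\times N}$ satisfies
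\[
  |\mathcal{R}(\bo)-\hat{\mathcal{R}}(\bo)|
  \le5N\min\Bigl\{1,\sqrt{\frac{MN}{4n\delta}}\Bigr\}.
\]
The right side is at most $\mathcal{T}$ whenever $1\le K\le M$, $B\ge1$ and
$L\ge2N$.
\end{proposition}

The proof, in Appendix~\ref{app:gen}, is the textbook estimate for an empirical
distribution on a finite set. It makes no use of the rank and is informative only
when $n$ is large compared with $MN$. Under this interpretation, therefore,
Eq.~\eqref{eq:T} does not capture the statistical benefit of low rank.

\section{Conclusion}\label{sec:conclusion}

If a ranking has \textbf{DCG} regret $\Delta$, then one step along the difference
between the optimal discounts and its own lowers either \textbf{RG} risk by at
least $N\Delta^2/(2\mu^2\kappa^2)$. This proves the consistency theorem of
\citet{pu2025} with the optimal constant, and gives the same bound for
\textbf{RG$^\times$}. The proof uses only the rearrangement inequality and the
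expansion of a square. We have not revisited the optimization results or the
experiments of that paper.

\appendix

\section{Theoretical Results}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
We begin with (ii). We have
$\|\bc_\sigma-\bc_\pi\|^2=2\sum_jc_j^2-2\ip{\bc_\pi}{\bc_\sigma}\le2\sum_jc_j^2$.
By Eq.~\eqref{eq:sort} with $\bm{u}=-\bc_\pi$, for any $\pi$ the left side is
largest when $\sigma$ is the reverse of $\pi$. This gives the formula for
$\kappa^2$.

For the standard discounts put $A=N+1$. The triangle inequality gives
\[
  \kappa^2\le4\sum_{j=1}^N(c_j-c_N)^2
  =4\sum_{i=2}^{A}\Bigl(\frac{\log(A/i)}{\log i\,\log A}\Bigr)^2 .
\]
The terms with $i<\sqrt A$ sum to at most $c_1^2\sqrt A$. Each remaining term is
at most $4\log^2(A/i)/\log^4A$, and
$\sum_{i=1}^A\log^2(A/i)\le A\int_0^1\log^2z\,dz=2A$. Hence
$\kappa^2\le4c_1^2\sqrt A+32A/\log^4A=O(N/\log^4N)$.

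For (i), concentrate the distribution on one context and take $\bo=\bm0$. Let
$\pi$ be the ranking chosen by the rule for ties, let $\sigma$ be its reverse, and
put $\bv=\bc_\sigma-\bc_\pi$, so that $\|\bv\|=\kappa$. Choose $s>0$ so small that
$\bm p=\one/N+s\bv$ satisfies $\mu\bm p\in[0,1]^N$. Let $\br$ be binary with mean
$\mu\bm p$; if $\mu=1$, it may be a single click drawn from $\bm p$. Comparing
$\pi$ with $\sigma$,
\[
  \LD(\bm0)-\LD^*\ge\mu\ip{\bm p}{\bv}=\mu s\kappa^2>0 .
\]
For $\bm{u}\in\R^N$ let $\bar{\bm{u}}=\bm{u}-\ip{\one}{\bm{u}}\one/N$.
Eq.~\eqref{eq:loss} gives
$\ell(\bm{u},y)\ge\frac12-\bar u_y+\|\bar{\bm{u}}\|^2/(2N)$, with equality for
$\beta=1$. Therefore
\[
  \LR(\bm{u})\ge\frac12-s\ip{\bv}{\bar{\bm{u}}}+\frac{\|\bar{\bm{u}}\|^2}{2N}
  \ge\frac12-\frac{Ns^2\kappa^2}{2}.
\]
Since $\LR(\bm0)=\frac12$, the right side of Eq.~\eqref{eq:main} is at most
$\mu s\kappa^2$. Theorem~\ref{thm:main} now forces equality.
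\end{proof}

\subsection{Proof of Proposition~\ref{prop:gen}}\label{app:gen}

\begin{proof}
For $\bm{u}\in[0,1]^N$,
\[
  2N\ell(\bm{u},y)
  =-2Nu_y+\Bigl(\|\bm{u}\|^2-\frac\beta N\ip{\one}{\bm{u}}^2\Bigr)+2\ip{\one}{\bm{u}}+N
  \in[-N,4N],
\]
because the term in parentheses lies in $[0,N]$. Let $q$ and $\hat q$ be the true
and empirical distributions on $X\times Y$, and put
$\tau=\frac12\|q-\hat q\|_1\le1$. The loss ranges over an interval of length $5N$,
so $|\mathcal{R}(\bo)-\hat{\mathcal{R}}(\bo)|\le5N\tau$ for all
$\bo\in[0,1]^{M\times N}$ at once. By Cauchy--Schwarz,
\[
  \E[\tau^2]\le\frac{MN}{4}\sum_{z\in X\times Y}\frac{q_z(1-q_z)}{n}\le\frac{MN}{4n},
\]
and Markov's inequality proves the first claim.

For the second claim, use $\min\{1,a\}^{d+2}\le a^2$ for $a\ge0$. The $(d+2)$-th
power of our bound is then at most
\[
  (5N)^d\cdot\frac{25}{4}\cdot\frac{MN^3}{n\delta}
  \le(16L)^d\cdot16^2\cdot\frac{e^d}{n\delta}\le\mathcal{T}^{d+2}.
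\]
Here $MN^3\le e^{M+3N}\le e^d$, since $d\ge(M+N)\log(16e)\ge3(M+N)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2006)]{bartlett2006}
P.~L. Bartlett, M.~I. Jordan, and J.~D. McAuliffe.
Convexity, classification, and risk bounds.
\emph{Journal of the American Statistical Association}, 101(473):138--156, 2006.

\bibitem[B{\l}asiok et~al.(2023)]{blasiok2023}
J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran.
When does optimizing a proper loss yield calibration?
In \emph{NeurIPS}, 2023. arXiv:2305.18764.

\bibitem[Blondel(2019)]{blondel2019}
M.~Blondel.
Structured prediction with projection oracles.
In \emph{NeurIPS}, 2019. arXiv:1910.11369.

\bibitem[Calauz\`enes et~al.(2013)]{calauzenes2013}
C.~Calauz\`enes, N.~Usunier, and P.~Gallinari.
Calibration and regret bounds for order-preserving surrogate losses in learning to rank.
\emph{Machine Learning}, 93, 2013.

\bibitem[Collins(2002)]{collins2002}
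M.~Collins.
Discriminative training methods for hidden Markov models: Theory and experiments
with perceptron algorithms. In \emph{EMNLP}, 2002.

\bibitem[Cossock and Zhang(2006)]{cossock2006}
D.~Cossock and T.~Zhang.
Subset ranking using regression. In \emph{COLT}, 2006.

\bibitem[Gopalan et~al.(2023)]{gopalan2023}
P.~Gopalan, L.~Hu, M.~P. Kim, O.~Reingold, and U.~Wieder.
Loss minimization through the lens of outcome indistinguishability.
In \emph{ITCS}, 2023. arXiv:2210.08649.

\bibitem[H\'ebert-Johnson et~al.(2018)]{hebert2018}
\'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum.
Multicalibration: Calibration for the (computationally-identifiable) masses.
In \emph{ICML}, 2018.

\bibitem[Nowak-Vila et~al.(2019)]{nowak2019}
A.~Nowak-Vila, F.~Bach, and A.~Rudi.
A general theory for structured prediction with smooth convex surrogates.
arXiv:1902.01958, 2019.

\bibitem[Osokin et~al.(2017)]{osokin2017}
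A.~Osokin, F.~Bach, and S.~Lacoste-Julien.
On structured prediction theory with calibrated convex surrogate losses.
In \emph{NeurIPS}, 2017. arXiv:1703.02403.

\bibitem[Pu et~al.(2024)]{pu2024}
Y.~Pu, X.~Chen, X.~Huang, J.~Chen, D.~Lian, and E.~Chen.
Learning-efficient yet generalizable collaborative filtering for item recommendation.
In \emph{ICML}, PMLR 235:41183--41203, 2024.

\bibitem[Pu et~al.(2025)]{pu2025}
Y.~Pu, D.~Lian, X.~Chen, X.~Huang, J.~Chen, and E.~Chen.
NDCG-consistent softmax approximation with accelerated convergence.
arXiv:2506.09454, 2025.

\bibitem[Pu et~al.(2026)]{pu2026}
Y.~Pu, D.~Lian, and E.~Chen.
Is softmax loss all you need? A principled analysis of softmax-family loss.
arXiv:2601.22745, 2026.

\bibitem[Ravikumar et~al.(2011)]{ravikumar2011}
P.~Ravikumar, A.~Tewari, and E.~Yang.
On NDCG consistency of listwise ranking methods. In \emph{AISTATS}, 2011.

\bibitem[Wan and Liu(2026)]{wan2026}
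B.~Wan and M.~Liu.
A solver-free training method for predict-then-optimize.
arXiv:2606.19587, 2026.

\bibitem[Zhang(2004)]{zhang2004}
T.~Zhang.
Statistical behavior and consistency of classification methods based on convex
risk minimization. \emph{The Annals of Statistics}, 32(1):56--85, 2004.

\end{thebibliography}

\end{document}
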